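# Periodic Integer Flows and the Integrality Gap for Bridges of Equal Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the integer hybrid bridge problem of Kinscherff and Hamacher: vehicles cannot wait at intermediate nodes, highways limit the inflow per time step, and bridges limit their total load. Suppose that all bridges have the same transit time $\tau_B\ge2$, and let $p$ be the smallest prime larger than $\tau_B$. We show that in every such network an integer flow without waiting delivers at least $\tau_B/p$ times the fractional optimum, using $\tau_B-1$ additional time steps. This ratio tends to one as $\tau_B$ grows, and it is best possible whenever $\tau_B+1$ is prime. The proof is algebraic and not constructive. We also give a combinatorial algorithm that attains the ratio $1/4$ in time polynomial in the input length and $\tau_B$. For bridges of different lengths we bound the loss in throughput in terms of the lengths and capacities of the bridges, or of the number of bridges on a path. Whether an absolute constant suffices for arbitrary bridges remains open.

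**Keywords:** Bridge Capacity, Maximum Dynamic Flow, Integrality Gap, Periodic Flows, Evacuation Planning

## 1 Introduction

A basic question of evacuation planning is how many vehicles can reach a safe place within a given time. If capacities limit the inflow per time step, Ford and Fulkerson [FJF58] answer it by one static minimum cost flow computation. Their solution is integer and never waits at a node.

A bridge, however, limits the total load on an arc. Melkonian [Mel07] introduced this model, proved it weakly NP-hard and proposed a heuristic. Dressler and Skutella [DS11] gave an FPTAS. Both papers deal with fractional flows. Kinscherff and Hamacher [KH17] turned to integer flows in networks that contain both kinds of arcs. They proved strong NP-hardness and solved certain series parallel networks with one bridge. For networks with at most one bridge per path they gave a heuristic without a guarantee. Their work leaves open how much of the fractional optimum indivisible vehicles can attain in a general network. We know of no earlier bound that is independent of the size of the network.

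Let $G=(V,A)$ be a digraph with source $s$ and sink $d$, where no arc enters $s$ or leaves $d$. Every arc has a transit time $\tau(a)$. It is either a *highway* with capacity $u(a)$ or a *bridge* with capacity $u_B(a)$. All these numbers are positive integers, and we call the transit time of a bridge its *length*. A flow with time horizon $T$ sends $f(a,t)\ge0$ units into arc $a$ at time $t\in\mathbb Z$, where $f(a,t)=0$ unless $0\le t\le T-\tau(a)$. For all $t$ it satisfies

$$\sum_{a\in\delta^-(v)}f(a,t-\tau(a))=\sum_{a\in\delta^+(v)}f(a,t)\qquad\text{for }v\ne s,d, \tag{1}$$

$$f(a,t)\le u(a)\ \text{ on highways},\qquad \sum_{t'=t}^{t+\tau(a)-1}f(a,t')\le u_B(a)\ \text{ on bridges}. \tag{2}$$

Its value is the amount that reaches $d$. We write $I(T)$ for the largest value of an integer flow, which is the problem of [KH17]. We write $L(T)$ for the largest value of a fractional flow that may, in addition, wait at nodes.

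For a static $s$-$d$ flow $x$ of value $|x|$ and a capacity vector $k$ put

$$\operatorname{val}_T(x)=(T+1)|x|-\sum_a\tau(a)x(a),\qquad F(T;k)=\max_{0\le x\le k}\operatorname{val}_T(x).$$

By [FJF58], $F(T;k)$ is the optimal value, with or without waiting, if all arcs are highways with capacities $k$. It is monotone and positively homogeneous in $k$. For integer $k$ there is an integer optimal $x$. Its support is acyclic because transit times are positive.

Melkonian's *highway heuristic* uses the capacities $c(a)=u(a)$ on highways and $c(a)=u_B(a)/\tau(a)$ on bridges. It yields a fractional flow of value $H(T)=F(T;c)\le L(T)$. Let $\mu$ be the minimum cut capacity with respect to $c$, so that $H(T)/T\to\mu$. Flows can be run one after another, so $I$ is superadditive. Hence the *integer throughput* $\theta=\lim I(T)/T$ exists.

The difficulty in rounding is that a bridge may release less than one vehicle per time step. Many such streams have to share a highway. Since nobody waits, a route and a departure time fix the arrival time at every later junction, and two routes may meet arbitrarily often. Our main result says that the loss is nevertheless small. If all bridges have length $\tau_B\ge2$ and $p$ is the next prime after $\tau_B$, then

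$$I(T+\tau_B-1)\ \ge\ \frac{\tau_B}{p}\,L(T)\qquad\text{and}\qquad \frac{\tau_B}{p}\,\mu\ \le\ \theta\ \le\ \mu .$$

The graph, the number of bridges, the capacities and the highway transit times are arbitrary.

Section 2 introduces periodic flows and shows what can go wrong with them. Section 3 proves the main result, shows that it is sharp when $p=\tau_B+1$, and presents the algorithm. Section 4 treats bridges of different lengths.

## 2 Periodic Flows

We first compare the fractional optimum with the highway heuristic. Averaging a flow over time is a standard device, see [FS07].

**Lemma 1**
*Let $W$ be a positive integer and $\Lambda$ the largest bridge length. Then $L(T)\le(1+\Lambda/W)\,H(T+W-1)$. If all bridges have length $\tau_B$, then $L(T)\le H(T+\tau_B-1)$. In every network $\theta\le\lim L(T)/T=\mu$.*

*Proof.* Replace an optimal flow $f$ by $\frac1W\sum_{i=0}^{W-1}f(a,t-i)$. This flow has the same value and time horizon $T+W-1$. Its inflow per time step is at most $u(a)$ on a highway. On a bridge it is at most $\lceil W/\tau(a)\rceil u_B(a)/W$. The latter number is at most $(1+\Lambda/W)c(a)$, and it equals $c(a)$ if $W=\tau(a)$. Both inequalities now follow from [FJF58]. For the last claim let first $T$ and then $W$ tend to infinity. $\square$

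It therefore suffices to compete with $H(T)$. We do so with flows that repeat after $q$ time steps. Let $G_q$ be the network with nodes $V\times\mathbb Z_q$ that has an arc $(a,t)$ from $(v,t)$ to $(v',t+\tau(a))$ for every $a=(v,v')$ and $t\in\mathbb Z_q$.

**Definition 1**
*A $q$-lift of an integer static flow $x$ is a map $g:A\times\mathbb Z_q\to\mathbb Z_{\ge0}$ that satisfies (1) with times taken modulo $q$, and $\sum_t g(a,t)=x(a)$ for all $a$. It is feasible if its periodic extension satisfies (2).*

Thus a lift is an integer flow in $G_q$ from the copies of $s$ to the copies of $d$. Any $\tau(a)$ consecutive time steps are covered by $\lceil\tau(a)/q\rceil$ periods. So every $q$-lift respects the capacity of a bridge $a$ as soon as

$$x(a)\le \beta_q(a):=\left\lfloor \frac{u_B(a)}{\lceil \tau(a)/q\rceil}\right\rfloor. \tag{3}$$

**Lemma 2**
*If an acyclic integer flow $x$ has a feasible $q$-lift, then $I(T)\ge\operatorname{val}_T(x)/q$ for all $T$. In particular $\theta\ge|x|/q$.*

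*Proof.* Decompose the lift $g$ into $|x|$ unit paths in $G_q$. Let the $i$-th one start in $(s,t_i)$ and project to the $s$-$d$ path $P_i$. For $r\in\mathbb Z_q$, send one unit along $P_i$ at every time $t\equiv t_i+r$ with $0\le t\le T-\tau(P_i)$. The resulting flow satisfies $f(a,t)\le g(a,t-r)$ and is therefore feasible. The values of these $q$ flows sum to

$$\sum_i\max\{0,\,T+1-\tau(P_i)\}\ \ge\ \operatorname{val}_T(x).$$

Take the best $r$. $\square$

The task is now to find a lift that spreads the flow on each highway evenly over the period. Two examples show the obstacles.

**Example 1**
Let $\tau_B\ge2$. Take highways $(s,v)$, $(w',w)$ and $(w,d)$ with capacity and transit time one. Add two bridges of length $\tau_B$, namely $(v,w)$ with capacity $1$ and $(v,w')$ with capacity $\tau_B-1$. Then $\mu=1$.

At most one vehicle reaches $v$ per time step. Call it *direct* if it takes $(v,w)$ and *late* otherwise. A late vehicle cannot be followed one step later by a direct one, since both would have to enter $(w,d)$ together. So in a run of consecutive vehicles the direct ones come first. By the bridge capacities, the run has at most one direct and at most $\tau_B-1$ late vehicles. Hence $\theta\le\tau_B/(\tau_B+1)$.

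**Example 2**
Let $q=2^r$. Arrange arcs $e_0,\dots,e_{q-1}$ in series, each with $x(e_j)=2$. Connect $e_{j-1}$ to $e_j$ by two parallel arcs with flow $1$ whose transit times differ by $\Delta_j$. The sequence $\Delta_1,\dots,\Delta_{q-1}$ is the word $\omega_r$, where $\omega_0$ is empty and $\omega_{i+1}=(\omega_i,\ q/2^{i+1},\ \omega_i)$. We claim that in every $q$-lift the two units enter some $e_j$ simultaneously.

Let $\delta_j\in\mathbb Z_q$ be the difference of their entry times on $e_j$, so that $\delta_j=\pm\delta_{j-1}\pm\Delta_j$. Let $U_i$ be the subgroup generated by $q/2^i$. It contains all letters of $\omega_i$. We show by induction that if the $\delta_j$ along a copy of $\omega_i$, both ends included, are nonzero, then none of them lies in $U_i$. This is clear for $i=0$.

If one $\delta_j$ along $\omega_{i+1}$ lies in $U_{i+1}$, then all of them do. The two next to the middle letter then lie in different cosets of $U_i$ in $U_{i+1}$. So one of them lies in $U_i$, contrary to the induction hypothesis. Since $U_r=\mathbb Z_q$, the claim follows.

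Thus two vehicles can be forced to collide even when the period is huge. We will see that this never happens for an odd prime period.

## 3 Bridges of Equal Length

### 3.1 Prime Periods

The following theorem is the core of the paper. It concerns an arbitrary digraph with arbitrary transit times.

**Theorem 1**
*Let $p$ be a prime. Every acyclic integer flow $x$ has a $p$-lift $g$ with*

$$g(a,t)\le\left\lceil \frac{x(a)}{p-1}\right\rceil\qquad\text{for all }a\in A,\ t\in\mathbb Z_p .$$

Example 1 with $\tau_B=p$ shows that the denominator cannot be raised to $p$. Example 2 shows that the theorem fails for the periods $4,8,16,\dots$.

Consider the special case of one arc, followed by $p-1$ parallel arcs, followed by one arc. Here the theorem says that for any residues $\tau_1,\dots,\tau_{p-1}$ there are distinct $t_i\in\mathbb Z_p$ with distinct sums $t_i+\tau_i$. This is the case $\mathbb Z_p$ of a theorem of M. Hall [Hal52], which Alon [Alo00] strengthened by the polynomial method. Theorem 1 extends Hall's statement for $\mathbb Z_p$ to all acyclic networks.

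We need a form of Glynn's theorem on the coefficients of $\det^{p-1}$ [Gly10]. For completeness we derive it from MacMahon's master theorem [Mac15]. For a square matrix $Y=(y_{ae})$ of indeterminates, the master theorem states

$$\frac1{\det(\mathrm{Id}-Y)}=\sum_{k}\,[z^k]\prod_a\Big(\sum_e y_{ae}z_e\Big)^{k_a}. \tag{4}$$

Here $k$ runs through all nonnegative integer vectors, and $[z^k]$ extracts the coefficient of $\prod_a z_a^{k_a}$.

**Lemma 3**
*Let $m=(m_{ae})$ be a nonnegative integer matrix in which row $a$ and column $a$ both have sum $x(a)\le p-1$, for every $a$. Then the coefficient of $y^m=\prod y_{ae}^{m_{ae}}$ in $\det(\mathrm{Id}-Y)^{p-1}$ is nonzero modulo $p$.*

*Proof.* Let $D=\det(\mathrm{Id}-Y)$. In the power series ring over $\mathbb F_p$ we have $D^{p-1}=D^p\cdot D^{-1}$. The polynomial $D^p$ has constant term $1$, and each of its other monomials contains a variable with exponent at least $p$. No such monomial divides $y^m$. Hence $y^m$ has the same coefficient in $D^{p-1}$ as in $D^{-1}$.

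In (4) only $k=x$ contributes to $y^m$. By the multinomial theorem the coefficient is

$$\prod_a \frac{x(a)!}{\prod_e m_{ae}!},$$

which is not divisible by $p$. $\square$

*Proof of Theorem 1.* Delete all arcs without flow. Replace each remaining arc $a$ by $\lceil x(a)/(p-1)\rceil$ parallel copies with the same transit time, each carrying at most $p-1$ units. We may thus assume $1\le x(a)\le p-1$, and we have to find a lift with values in $\{0,1\}$.

Decompose $x$ into unit $s$-$d$ paths. In each path, regard the first arc as the successor of the last one. Let $m_{ae}$ be the number of paths in which $e$ is the successor of $a$. Row $a$ and column $a$ of $m$ both have sum $x(a)$. Call a pair $(a,e)$ with $m_{ae}>0$ a *return pair* if $a$ ends in $d$, in which case $e$ starts in $s$. Otherwise call it a *forward pair*, in which case $e$ starts where $a$ ends.

Let $Y$ be the $A\times A$ matrix with an indeterminate $y_{ae}$ for every pair with $m_{ae}>0$, and zeros elsewhere. Setting the other indeterminates to zero does not affect the coefficient in Lemma 3. Let $Y_0$ arise from $Y$ by also setting the variables of the return pairs to zero. Since $x$ is acyclic, $Y_0$ is strictly triangular in a suitable order of the arcs. Hence $\det(\mathrm{Id}-Y_0)=1$.

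The functions $\mathbb Z_p\to\mathbb F_p$ form a vector space with basis $1,t,\dots,t^{p-1}$. On it, let $S$ be the shift $(S\varphi)(t)=\varphi(t+1)$. Let $Q$ be the linear map that fixes $1,t,\dots,t^{p-2}$ and sends $t^{p-1}$ to $0$. Define a matrix $M$ of $p\times p$ blocks by

$$M_{ae}=\begin{cases}y_{ae}\,S^{\tau(a)}&\text{for a forward pair,}\\ y_{ae}\,Q&\text{for a return pair,}\\ 0&\text{otherwise.}\end{cases}$$

We evaluate $\det(\mathrm{Id}-M)$ in two bases.

First use the monomial basis in every block. Each power of $S$ is upper triangular with ones on the diagonal, because $(t+\tau)^j=t^j+\text{lower terms}$. The map $Q$ is diagonal. After grouping rows and columns by the degree $j$, the matrix $\mathrm{Id}-M$ is block triangular. Its diagonal blocks are $\mathrm{Id}-Y$ for $j=0,\dots,p-2$ and $\mathrm{Id}-Y_0$ for $j=p-1$. Therefore

$$\det(\mathrm{Id}-M)=\det(\mathrm{Id}-Y)^{p-1}. \tag{5}$$

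In particular, the transit times have disappeared. By Lemma 3 the coefficient of $y^m$ in (5) is nonzero.

Now use the indicator functions of the points of $\mathbb Z_p$ as the basis, so that rows and columns are indexed by $A\times\mathbb Z_p$. Expansion into principal minors gives

$$\det(\mathrm{Id}-M)=\sum_{U\subseteq A\times\mathbb Z_p}(-1)^{|U|}\sum_{\pi\in\operatorname{Sym}(U)}\operatorname{sgn}(\pi)\prod_{i\in U}M_{i,\pi(i)}.$$

Every entry of $M$ is a scalar multiple of a single variable. Hence there are $U$ and $\pi$ for which the product is a nonzero multiple of $y^m$. Let $g$ be the indicator function of $U$.

The total degree of this product in the variables $y_{ae}$ with fixed $a$ is the number of elements $(a,t)$ of $U$. So $\sum_t g(a,t)=\sum_e m_{ae}=x(a)$.

For a forward pair, the entry of $M$ in row $(a,t)$ and column $(e,t')$ vanishes unless $t'=t+\tau(a)$. Let $v\ne s,d$. Every pair whose first arc enters $v$, or whose second arc leaves $v$, is a forward pair that meets at $v$. Hence $\pi$ maps the arcs of $U$ entering $(v,t)$ in $G_p$ bijectively onto the arcs of $U$ leaving $(v,t)$. This is (1). $\square$

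### 3.2 The Integrality Gap

Theorem 1 yields a bound for every hybrid network. For a prime $p$ put $k_p(a)=(p-1)u(a)$ on highways and $k_p(a)=\beta_p(a)$ on bridges.

**Proposition 1**
*For every prime $p$ and every $T$ we have $I(T)\ge F(T;k_p/p)$.*

*Proof.* Let $x\le k_p$ be an integer flow maximizing $\operatorname{val}_T$. Its lift from Theorem 1 satisfies $g(a,t)\le u(a)$ on highways. It respects the bridges by (3). Now apply Lemma 2. $\square$

**Theorem 2**
*Suppose that all bridges have length $\tau_B\ge2$, and let $p$ be the smallest prime larger than $\tau_B$.*

*(a) For every $T$ we have $I(T)\ge\frac{\tau_B}{p}H(T)$ and $I(T+\tau_B-1)\ge\frac{\tau_B}{p}L(T)$. Moreover, $\frac{\tau_B}{p}\mu\le\theta\le\mu$.*

*(b) Any amount that a fractional flow with waiting delivers by time $T$ is delivered by an integer flow without waiting before time $\frac{p}{\tau_B}(T+\tau_B)$.*

*(c) The infimum of $\theta/\mu$ over all such networks with $\mu>0$ lies between $\tau_B/p$ and $\tau_B/(\tau_B+1)$. It equals $\tau_B/(\tau_B+1)$ if $\tau_B+1$ is prime, and it tends to $1$ as $\tau_B\to\infty$.*

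*Proof.* (a) On highways $k_p(a)=(p-1)u(a)\ge\tau_Bc(a)$. On bridges $k_p(a)=u_B(a)=\tau_Bc(a)$. The claims follow from Proposition 1 and Lemma 1.

(b) Let $T'=\lceil\frac p{\tau_B}(T+\tau_B)\rceil-1$. For fixed $x$, the quotient $\operatorname{val}_T(x)/(T+1)$ is nondecreasing in $T$. Hence

$$H(T')\ge\frac p{\tau_B}H(T+\tau_B-1)\ge\frac p{\tau_B}L(T),$$

and (a) gives $I(T')\ge L(T)$.

(c) Combine (a) with Example 1. By the prime number theorem, $\tau_B/p\to1$. $\square$

If $\tau_B$ is itself prime, we can also apply Proposition 1 with the period $\tau_B$. Then nothing is lost on the bridges, and we obtain an exact max-flow min-cut statement.

**Corollary 1**
*Suppose that all bridges have the same prime length $p$. Then $\theta\ge(1-1/p)\mu$. If some maximum static flow for the capacities $c$ uses at most the fraction $1-1/p$ of every highway's capacity, then $\theta=\mu$.*

*Proof.* Here $k_p/p$ equals $c$ on bridges and $(1-1/p)c$ on highways. By Proposition 1, $\theta$ is at least the maximum static flow value for these capacities. $\square$

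### 3.3 An Algorithm

The proof of Theorem 1 does not construct the lift efficiently. We now build slightly worse lifts by repeatedly doubling the period. Halving along Euler tours is familiar from edge colouring [Gab76]. Here the edges carry signs that record the transit times.

**Lemma 4**
*From a $q$-lift $g$ of an acyclic integer flow $x$ one can compute, with $O(q|A|)$ arithmetic operations, a $2q$-lift $g'$ of $x$ with $g'(a,t)\le g(a,t\bmod q)/2+1$.*

*Proof.* Represent $\mathbb Z_q$ by $0,\dots,q-1$. Form a multigraph $K$ from $G_q$ as follows. Merge all copies of $s$ and $d$ into one root. Keep no copy of the arc $(a,t)$ if $g(a,t)=0$, one copy if $g(a,t)$ is odd, and two copies otherwise. Each edge of $K$ stands for one unit of flow.

On every arc an even number of units remains, and we divide them equally between the times $t$ and $t+q$. The unit of an edge $e$ gets time $t$ if $z_e=1$ and time $t+q$ if $z_e=-1$, for signs $z_e$ still to be chosen. Any choice gives the claimed bound on $g'$.

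For a copy $e$ of $(a,t)$ let $\sigma_e=(-1)^{\lfloor(t+\tau(a))/q\rfloor}$. Modulo $2q$, its unit arrives at a time below $q$ exactly if $\sigma_ez_e=1$. Each non-root node of $K$ has two copies in $G_{2q}$. Their excesses sum to zero, and the difference of their excesses is

$$\sum_{e\text{ entering}}\sigma_ez_e-\sum_{e\text{ leaving}}z_e. \tag{6}$$

So we need (6) to vanish at all non-root nodes.

By flow conservation these nodes have even degree, and hence so does the root. Every edge is connected to the root, because $g$ decomposes into source-sink paths. Thus $K$, viewed as an undirected graph, has an Euler tour starting and ending at the root.

Choose the signs in the order of this tour. When it passes through a non-root node, choose the sign of the next edge so that the two terms in (6) cancel. After a visit to the root, choose any sign. $\square$

Starting with the $1$-lift $x$, induction gives for every power of two $q$ a $q$-lift with

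$$g(a,t)<x(a)/q+2. \tag{7}$$

If $x(a)\le q\,u(a)$, a highway is therefore overloaded by at most one unit. Example 2 shows that this can be unavoidable. Step 4 of the following algorithm removes the overload.

**Algorithm 1** An integer flow without waiting

INPUT: a hybrid network, a time horizon $T$ and a power of two $q$.
OUTPUT: a feasible integer flow, given as a list of paths that are used every $q$ time steps.

1. Set $k(a)=q\,u(a)$ on highways and $k(a)=\beta_q(a)$ on bridges.
2. Compute an integer flow $x\le k$ maximizing $\operatorname{val}_T$.
3. Apply Lemma 4 $\log_2q$ times to obtain a $q$-lift $g$ of $x$.
4. In $G_q$, give $(a,t)$ the capacity $\min\{g(a,t),u(a)\}$ if $a$ is a highway and $g(a,t)$ if $a$ is a bridge. Compute an integer flow $\hat g$ whose projection to $G$ maximizes $\operatorname{val}_T$.
5. Convert $\hat g$ into a flow with time horizon $T$ as in Lemma 2.

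**Theorem 3**
*Algorithm 1 returns a feasible integer flow without waiting of value at least $\frac12F(T;k/q)$. Its running time is polynomial in $q$ and the input length, where $T$ and the capacities are encoded in binary. If all bridges have length $\tau_B$ and $\tau_B\le q<2\tau_B$, the value is at least $H(T)/4$.*

*Proof.* By (7), $g(a,t)\le u(a)+1\le2u(a)$ on highways. So $g/2$ is a feasible fractional solution in Step 4. That step is a minimum cost flow problem with integer capacities. Hence the projection $\hat x$ of $\hat g$ satisfies $\operatorname{val}_T(\hat x)\ge\frac12\operatorname{val}_T(x)$.

Since $\hat x\le x$, the flow $\hat x$ is acyclic and satisfies (3). Thus $\hat g$ is a feasible lift, and Lemma 2 gives the bound.

Steps 2 and 4 are minimum cost flow computations on $O(q|A|)$ arcs. In Step 5 we decompose $\hat g$ into at most $q|A|$ paths with multiplicities and compare $q$ shifts. For the last claim, note that $\beta_q=u_B$, so $k/q\ge c/2$. $\square$

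## 4 Bridges of Different Lengths

We give two bounds for arbitrary bridges. Both compare with the highway heuristic, and Lemma 1 transfers them to the fractional optimum.

### 4.1 Bounded Headways

The *headway* of a bridge is $\tau(a)/u_B(a)$, the average time between two vehicles at full load. Let $h$ be the maximum of $1$ and all headways. Let $\lambda$ be the smallest bridge length, and put $\rho=h/\lambda$. Thus $\rho\le1$ whenever $u_B(a)\ge\tau(a)/\lambda$ for all bridges. Moreover, $\rho$ is small if all headways are short compared with all bridges.

**Theorem 4**
*For every hybrid network with at least one bridge and every $T$,*

$$I(T)\ \ge\ \max\left\{1-3\sqrt\rho,\ \frac1{4\max\{1,\rho\}}\right\}H(T).$$

*An integer flow without waiting of value at least $H(T)/(8\max\{1,\rho\})$ can be computed in time polynomial in the input length and $h$.*

*Proof.* Let $q$ be an integer with $h\le q\le2h$. For a bridge $a$ put $n=\lceil\tau(a)/q\rceil$. Then $n\le u_B(a)$, so $\beta_q(a)\ge u_B(a)/(2n)$. Moreover, $qn\le\max\{q,2\tau(a)\}\le2\tau(a)\max\{1,\rho\}$. Hence

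$$\beta_q(a)/q\ \ge\ \frac{c(a)}{4\max\{1,\rho\}}.$$

By Bertrand's postulate we can take $q$ prime. Since $(q-1)/q\ge1/2$, Proposition 1 gives the second term of the maximum. Taking $q$ to be a power of two, Theorem 3 gives the algorithmic claim.

For the first term choose a prime $p$ with $\sqrt{h\lambda}\le p\le2\sqrt{h\lambda}$. Then $1/p\le h/p\le\sqrt\rho$, so $k_p(a)/p\ge(1-\sqrt\rho)c(a)$ on highways. On bridges we have $p/\tau(a)\le2\sqrt\rho$ and $h\,c(a)\ge1$. Therefore

$$\frac{\beta_p(a)}p\ge\frac{u_B(a)}{\tau(a)+p}-\frac1p\ge c(a)\Big(1-\frac p{\tau(a)}-\frac hp\Big)\ge(1-3\sqrt\rho)\,c(a).$$

Apply Proposition 1 again. $\square$

### 4.2 Few Bridges on Each Path

The heuristic of [KH17] is designed for networks with at most one bridge on each path. For these networks the integrality gap of the throughput is bounded by a constant, whatever the lengths and capacities are.

We use the Beck–Fiala theorem [BF81] in its vector form: vectors of $\ell_1$-norm at most $\gamma$ can be given signs so that their signed sum has $\ell_\infty$-norm at most $2\gamma$. We have not optimized the constant below.

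**Theorem 5**
*If every $s$-$d$ path contains at most $b\ge1$ bridges, then $\theta\ge\mu/(1632\,b^2)$.*

*Proof.* For a bridge $a$, let $w(a)$ be the power of two with $\tau(a)\le w(a)<2\tau(a)$. Let $q=2^r$ be at least as large as all $w(a)$. Let $x$ be an acyclic integer maximum flow for the capacities $\lfloor q\,c(a)\rfloor$, so that $|x|\ge q\mu-|A|$.

We double the period $r$ times, numbering the steps $j=r,\dots,1$. Once the period is at least $w(a)$, we divide it into consecutive *blocks* of $w(a)$ time steps, starting at $0$. The *load* of a block is the flow entering $a$ during it.

In step $j$, compute the tour and the signs of Lemma 4. Put $\gamma_j=2bj(j+1)$, and cut the tour after every $\gamma_j$-th bridge edge. The tour has at most $b|x|$ bridge edges, so there are at most $|x|/(2j(j+1))$ cuts.

To each piece assign the vector that lists, for every block, the sum of the $z_e$ over the edges of the piece in that block. Its $\ell_1$-norm is at most $\gamma_j$. By [BF81] we can reverse all signs in some of the pieces so that, in every block, the total sum has absolute value at most $2\gamma_j$. A block of load $\ell$ then splits into two blocks of load at most $\ell/2+\gamma_j$.

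Each cut changes (6) at one node by at most $2$. So the total positive excess at intermediate nodes is at most the number of cuts. Decompose the resulting arc values into paths, and keep only the source-sink paths. This gives a lift of a subflow of $x$ and loses at most one unit of value per cut.

Since $\sum_j1/(2j(j+1))\le1/2$, we end with a $q$-lift of value at least $|x|/2$. It still satisfies (7). Using $\sum_{j\ge1}j(j+1)2^{1-j}=16$, each block of $a$ has load at most

$$\frac{x(a)w(a)}q+\sum_{j\ge1}\gamma_j2^{1-j}\ \le\ 2u_B(a)+32b\ \le\ 34\,b\,u_B(a).$$

Decompose this lift into unit paths. Call two of them *neighbours on $a$* if they enter $a$ at cyclic distance less than $\tau(a)$. The neighbours of a path on $a$ lie in three blocks, so there are at most $102\,b\,u_B(a)$ of them.

Select each path independently with probability $1/(204b^2)$. Discard a selected path if, on one of its bridges $a$, at least $u_B(a)$ of its neighbours were selected. By Markov's inequality, this happens with probability at most $1/(2b)$ for each of its at most $b$ bridges. Hence some outcome retains at least $|x|/(816b^2)$ paths. These paths respect all bridge capacities.

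Finally, the argument for Step 4 of Algorithm 1 removes the overload on the highways and keeps at least half of the value. Lemma 2 gives $\theta\ge(\mu-|A|/q)/(1632\,b^2)$. Let $q\to\infty$. $\square$

## 5 Conclusion

For bridges of a common length $\tau_B$, requiring integer flows and forbidding waiting together cost only a fraction of the throughput that vanishes as $\tau_B$ grows. This holds however large the network is. When $\tau_B+1$ is prime, the worst case is exactly $\tau_B/(\tau_B+1)$, and it already occurs with two bridges. The value of the highway heuristic thus estimates the integer throughput within this factor in polynomial time.

Two questions remain open. The first is whether the lifts of Theorem 1 can be found in time polynomial in $p$ and the input length. This would raise the guarantee of Theorem 3 from $1/4$ to $\tau_B/p$. The second is whether $\theta/\mu$ is bounded below by an absolute constant for arbitrary bridges. By Theorems 4 and 5, a family of counterexamples would need both $\rho$ and the number of bridges on a path to be unbounded.
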